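# Isotropic discrepancy of lattice designs: the sharp dependence on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small the isotropic discrepancy of a lattice design can be, up to a factor independent of the dimension $d\ge2$. Every $N$-point integration lattice has isotropic discrepancy at least $\frac1{21}d^{-1/4}N^{-1/d}$. Conversely, for every prime $N\ge(Cd^{63})^d$, with $C$ an absolute constant, all but a fraction $2^{-d}$ of the Korobov multipliers attain this order. For lattices of fixed dimension whose shapes converge, we also identify the exact limit of $N^{1/d}$ times the discrepancy as a maximal weighted surface area. It follows that the smallest discrepancy of an $N$-point lattice design is asymptotic to $\mathcal J_dN^{-1/d}$, where $\mathcal J_d=\Theta(d^{-1/4})$ and $\mathcal J_2=\sqrt2$. The exact constants of the Fibonacci lattices are obtained as an example.

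## 1. Introduction

Lattice point sets are attractive designs for computer experiments, since a single integer vector describes all of their points. Sakai and Goda [11], building on [6], recently gave two constructions of quasi-uniform lattice designs: an explicit one based on algebraic numbers, and a search over Korobov lattices. They also showed that the explicit designs have isotropic discrepancy $O(N^{-1/d})$, where this discrepancy is the largest error made in estimating the volume of a convex set by counting points. General point sets can come close to Schmidt's lower bound $N^{-2/(d+1)}$ [12], but for lattices the exponent $1/d$ is optimal [8, 10].

The constant obtained in [11] grows faster than exponentially with $d$. Since $N^{-1/d}$ decays slowly, the constant matters, and one may ask how small it can be for a well-chosen lattice. The known estimates pass through the spectral test $\sigma$. Pillichshammer and Sonnleitner [10] proved a lower bound $c\sigma$ when $\sigma\le1/2$, which gives $cd^{-1/2}N^{-1/d}$. In [14] they proved the upper bound $d\,2^{2(d+1)}\sigma$ used in [11], and indicated a subexponential refinement of the underlying volume estimate. The cubic grid has a constant of order $d$. To our knowledge, the correct order has not been identified, nor has the exact constant been found in any dimension $d\ge2$.

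We prove the following two results.

1. *Sharp dependence on the dimension.* The optimal constant has order $d^{-1/4}$, and so tends to zero. The lower bound holds for every integration lattice (Theorem 3.1). The upper bound holds for most Korobov lattices with a prime number $N\ge(Cd^{63})^d$ of points, and these designs are also quasi-uniform (Theorem 3.4).

2. *Exact asymptotic constants.* For fixed $d$, if the rescaled lattices converge to $L$, then $N^{1/d}$ times the discrepancy converges to an explicit functional $\mathcal J(L)$ (Theorem 4.1). For the explicit designs of [11], this replaces the factor $d\,2^{2(d+1)}$ by $d+o(1)$ as $N\to\infty$. In the plane we evaluate $\mathcal J(L)$ for every $L$.

The exponent $1/4$ has the same origin as in the theorem of Ball [2] and Nazarov [9] that the largest Gaussian surface area of a convex set has order $d^{1/4}$. Our lower bound uses a random polytope, as Nazarov's does, but the facet normals must come from an arbitrary prescribed lattice. For the upper bound we adapt a random-walk argument of Black, Blais, and Harms [4] from the ternary hypercube to the solid cube.

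Section 2 collects notation and classical tools. Section 3 proves the two bounds, Section 4 treats the exact constants, and Section 5 concludes.

## 2. Preliminaries

Throughout, $d\ge2$, $Q=[0,1]^d$, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes an absolute constant whose value may change from line to line.

### 2.1. Lattices and isotropic discrepancy

An *integration lattice* is a lattice $\Lambda\supseteq\mathbb Z^d$ in $\mathbb R^d$. Its design $P=\Lambda\cap[0,1)^d$ has $N=1/\det\Lambda$ points, and we always write $m=N^{1/d}$. The lattice has *rank 1* if $\Lambda/\mathbb Z^d$ is cyclic. Its dual lattice is
$$\Lambda^\perp=\{h\in\mathbb R^d: h\cdot x\in\mathbb Z\text{ for all }x\in\Lambda\}\subseteq\mathbb Z^d .$$
We write $\lambda_1$ for the length of a shortest non-zero vector, so that the spectral test is $\sigma(\Lambda)=1/\lambda_1(\Lambda^\perp)$. The *Korobov lattice* with multiplier $a$ is
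$$\Lambda_a=\mathbb Z^d+\mathbb Z\,(1,a,\dots,a^{d-1})/N.$$
Its dual consists of the $h\in\mathbb Z^d$ with $h_1+h_2a+\dots+h_da^{d-1}\equiv0\pmod N$.

For a bounded convex set $K\subset\mathbb R^d$, put $D(K)=|\Lambda\cap K|/N-\operatorname{vol}K$. The *isotropic discrepancy* of the design is
$$J(\Lambda)=\sup\{|D(K)|:K\subseteq[0,1)^d\text{ convex}\}.$$
If two convex sets $K^-\subseteq K^+\subseteq[0,1)^d$ contain the same points of $P$, then
$$J(\Lambda)\ge\tfrac12\operatorname{vol}(K^+\setminus K^-).\tag{2.1}$$

### 2.2. Convex bodies

We use the following standard facts [13]. For a non-empty compact convex set $K$, let $S(K)$ be its surface area and $S_K$ its surface area measure on the unit sphere. Let $F(K,g)$ be the face of $K$ on which $x\mapsto g\cdot x$ is maximal. Then $S_K(\{n\})=\operatorname{vol}_{d-1}F(K,n)$ for unit vectors $n$. The measure $S_K$ depends weakly continuously on $K$. Moreover,
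$$\int|v\cdot n|\,dS_K(n)=2\|v\|\operatorname{vol}_{d-1}(K|v^\perp),\qquad\text{so}\qquad\int|n_i|\,dS_K(n)\le2\ \text{ if }K\subseteq Q,\tag{2.2}$$
where $K|v^\perp$ is the orthogonal projection along $v$.

With $B$ the closed unit ball and $t>0$, put $K_t=K+tB$ and $K_{-t}=\{x:x+tB\subseteq K\}$. Both $S(K)$ and, by Steiner's formula, $S(K_t)-S(K)$ are monotone in $K$. We have
$$\operatorname{vol}K_t-\operatorname{vol}K\le tS(K_t),\qquad tS(K_{-t})\le\operatorname{vol}K-\operatorname{vol}K_{-t}\le tS(K).\tag{2.3}$$
In particular, the inradius of a convex body $K$ is at least $\operatorname{vol}K/S(K)$. Polytopes are always assumed to be $d$-dimensional.

### 2.3. Three classical results

*Beurling's functions* [16]. For $T>0$ there are entire functions $B^\pm$ of exponential type $2\pi T$, bounded on $\mathbb R$, such that
$$B^-\le1_{[0,\infty)}\le B^+,\qquad\int_{\mathbb R}|B^\pm-1_{[0,\infty)}|=\frac1{2T}.$$

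*Sparre Andersen's theorem* [15]. Arrange $k$ real numbers in uniformly random order and give them independent random signs. For generic numbers, all partial sums are positive with probability $\binom{2k}k4^{-k}\ge1/(2\sqrt k)$. By perturbation, for arbitrary numbers all partial sums are non-negative with at least this probability.

*Equidistribution of Hecke points* [5, 7]. As $N\to\infty$, the rank-1 integration lattices with $N$ points, rescaled by $N^{1/d}$, equidistribute in the space of lattices of determinant one. We only use that they become dense.

## 3. Lattice designs of optimal isotropic discrepancy

### 3.1. A lower bound for all lattices

A maximum of finitely many functions $h\cdot x-b_h$, with $h\in\Lambda^\perp$ and $b_h\in\mathbb Z$, is convex and takes integer values on $\Lambda$. We construct such a function that varies little over $Q$.

**Theorem 3.1.** *Every integration lattice $\Lambda\subset\mathbb R^d$ with $N$ points satisfies*
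$$J(\Lambda)\ge\frac1{21}\,d^{-1/4}N^{-1/d}.$$

*Proof.* Put $s=(2N)^{1/d}$ and $\theta=2\sqrt\pi\,d^{-1/4}/s$. Consider the discrete Gaussian weights
$$p_h=\Theta^{-1}e^{-\pi\|h\|^2/s^2}\quad(h\in\Lambda^\perp),\qquad\Theta=\sum_{h\in\Lambda^\perp}e^{-\pi\|h\|^2/s^2}.$$
As in Banaszczyk [3], Poisson summation shows that $\Theta\ge s^d/N=2$, and that the sum defining $\Theta$ does not increase when $\Lambda^\perp$ is translated. Let
$$Z(y)=\sum_hp_he^{\theta h\cdot y},\qquad f=\log Z.$$
The function $f$ is convex, and $f\ge0$ by the symmetry $h\mapsto-h$. Completing the square gives
$$f(y)\le\frac{\theta^2s^2}{4\pi}\|y\|^2=d^{-1/2}\|y\|^2.$$
For $\|w\|=\|y\|$ we therefore have $\nabla f(y)\cdot w\le f(y+w)-f(y)\le4d^{-1/2}\|y\|^2$. Hence $\|\nabla f(y)\|\le4d^{-1/2}\|y\|$. If $Y$ is uniform on $[-\frac12,\frac12]^d$, the Poincaré inequality for the cube yields
$$\operatorname{Var}f(Y)\le\frac1{\pi^2}\cdot\frac{16}d\cdot\frac d{12}=\frac4{3\pi^2}.$$

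Since $p_0\le\frac12\le\frac12Z$, there is a finite set $H\subset\Lambda^\perp\setminus\{0\}$ such that $Z_H(y)=\sum_{h\in H}p_he^{\theta h\cdot y}$ lies between $Z(y)/3$ and $Z(y)$ on $[-\frac12,\frac12]^d$. Take independent standard Gumbel variables $\gamma_h$, that is, $\mathbb P(\gamma_h\le t)=\exp(-e^{-t})$, and set
$$G(y)=\max_{h\in H}\,(\theta h\cdot y+\log p_h+\gamma_h).$$
Multiplying distribution functions shows that, for fixed $y$, the variable $G(y)-\log Z_H(y)$ is again standard Gumbel. Its standard deviation is $\pi/\sqrt6$. Thus, for a suitable constant $c$,
$$\big(\mathbb E(G(Y)-c)^2\big)^{1/2}\le\frac\pi{\sqrt6}+\frac{\log3}2+\frac2{\pi\sqrt3}<\frac94 .$$
Fix values of the $\gamma_h$ for which this bound holds with the expectation taken over $Y$ alone.

Substitute $y=x-(\frac12,\dots,\frac12)$ in $(G-c)/\theta$, and round the constant terms to the nearest integers. This gives a function
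$$\Phi(x)=\max_{h\in H}(h\cdot x-b_h),\qquad b_h\in\mathbb Z,\qquad\|\Phi\|_{L^2(Q)}\le U:=\frac9{4\theta}+\frac12 .$$
We have $|\Phi|\le2U$ on a subset of $Q$ of volume at least $3/4$. The level sets of $\Phi$ are null because $0\notin H$. Hence there is an integer $j$ such that $\{j<\Phi<j+1\}\cap Q$ has volume at least $3/(4(4U+2))$.

The convex sets $\{\Phi\le j\}$ and $\{\Phi<j+1\}$ contain the same points of $\Lambda$. Since $s\le\sqrt2\,m$, we have $4U+2=9/\theta+4\le7.6\,d^{1/4}m$. Now (2.1) gives the result. ∎

### 3.2. From discrepancy to weighted surface area

A flat piece of boundary causes a large error only if its normal points almost at a short dual vector. To quantify this, for $\beta>0$ and a unit vector $n$ put
$$T_\beta(n)=\inf\{t\ge0:\|tn-h\|_\infty\le\beta\text{ for some }h\in\Lambda^\perp\setminus\{0\}\}\in[0,\infty].$$
Define
$$W_\beta(K)=\int\frac{dS_K(n)}{2T_\beta(n)},\qquad W_\beta=\sup\{W_\beta(K):K\subseteq Q\text{ a polytope}\}.$$

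**Proposition 3.2.** *There is an absolute constant $C_*$ with the following property. Suppose that $\|h\|_\infty>\beta$ for all non-zero $h\in\Lambda^\perp$, and that $\delta:=(\sqrt d/\beta)^{2/13}\le1/(C_*d)$. Then*
$$J(\Lambda)\le(1+C_*d\delta)\,W_\beta+C_*d^4\delta^7 .$$

*Proof.* Put $\ell=\delta^6$, $R=\delta^5$, and $Q(t)=[-t,1+t]^d$. Taking $C_*$ large, we may assume that $(1+8\delta)^d\le2$. Convex subsets of $Q(4\delta)$ then have volume at most $2$ and surface area at most $4d$.

*Step 1: local estimates.* Fix an even Schwartz probability density $\psi_1$ on $\mathbb R$ whose Fourier transform is supported in $(-1,1)$. Let $\psi(z)=\prod_i\beta\psi_1(\beta z_i)$. For $x\in\mathbb R^d$, let $\mu_x$ be the measure with mass $\psi(y-x)/N$ at $y-x$ for each $y\in\Lambda$.

By Poisson summation, $\mu_x$ and $\psi(z)\,dz$ give the same integral to every polynomial. In particular, $\mu_x$ is a probability measure, and the integral of $\|z\|^{14}$ is at most $C(\sqrt d/\beta)^{14}=C\delta^{91}$. Both measures therefore give mass at most
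$$\varepsilon:=C\delta^7<1$$
to $\{\|z\|>\ell\}$. It follows that every point of $\mathbb R^d$ is within distance $\ell$ of $\Lambda$. Using Voronoi cells, we obtain, for every convex body $K$,
$$\operatorname{vol}K_{-\ell}\le|\Lambda\cap K|/N\le\operatorname{vol}K_\ell.\tag{3.1}$$

Let $n$ be a unit vector and $0<T<T_\beta(n)$. The Schwartz function $z\mapsto\psi(z)B^\pm(u-n\cdot z)$ has Fourier transform supported in $[-\beta,\beta]^d+[-T,T]n$. This set contains no non-zero dual vector. So $B^\pm(u-n\cdot z)$ also has the same integral under both measures. With $\Psi(u)=\int_{n\cdot z\le u}\psi(z)\,dz$, we get
$$\Psi(u)-e^-(u)\le\mu_x(n\cdot z\le u)\le\Psi(u)+e^+(u),\tag{3.2}$$
where the functions $e^\pm\ge0$ do not depend on $x$ and have integral $1/(2T)$. By symmetry, $\int_{-R}^R\Psi=R$.

*Step 2: polytopes that are not too thin.* Let $K\subseteq Q(3\delta)$ be a polytope with inradius $r\ge\delta^3/(16d^2)$, so that $r>2R$. We claim that
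$$|D(K)|\le W_\beta(K)+Cd^4\delta^7.\tag{3.3}$$
Put $M(x)=\mu_x(K-x)\in[0,1]$. Then $\int M=|\Lambda\cap K|/N$.

Let $A=K_{-R}$, with facets $F_j$ and outer unit normals $n_j$. The prisms
$$\Pi_j=\{p+tn_j:p\in\operatorname{relint}F_j,\ 0<t\le2R\}$$
are pairwise disjoint and lie in $K_R\setminus A$. Let $E=K_R\setminus(A\cup\bigcup_j\Pi_j)$.

With the centre of an inball as origin, we have $(1-R/r)K\subseteq A$ and $K_R\subseteq(1+R/r)K$. Hence $S(K_R)-S(A)\le8d^2R/r$. By (2.3),
$$\operatorname{vol}E+\big|\operatorname{vol}K-\operatorname{vol}A-RS(A)\big|\le Cd^2R^2/r\le Cd^4\delta^7.\tag{3.4}$$
On $A$ we have $M\ge1-\varepsilon$. The integral of $M$ outside $K_R$ is at most $\varepsilon|\Lambda\cap K|/N\le2\varepsilon$, by (3.1).

It remains to integrate over the prisms. Let $x=p+tn\in\Pi_j$, where $n=n_j$. Then $K-x\subseteq\{n\cdot z\le R-t\}$.

In the other direction, put $\eta=\ell^2/R=\delta^7$. Suppose that $\|z\|\le\ell$ and $n\cdot z\le R-t-\eta$. Then $|t+n\cdot z|\le R-\eta$, and so
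$$\|x+z-p\|^2\le(R-\eta)^2+\ell^2\le R^2.$$
Thus $x+z\in p+RB\subseteq K$.

Apply (3.2) to these two half-spaces, integrate over $t$, and let $T\uparrow T_\beta(n)$. This gives
$$\left|\int_0^{2R}M(p+tn)\,dt-R\right|\le\frac1{2T_\beta(n)}+\eta+2R\varepsilon.$$
Now integrate over $p\in F_j$ and sum over $j$. The set $F_j+Rn_j$ lies in the facet of $K$ with normal $n_j$, so the first terms on the right sum to at most $W_\beta(K)$. Together with (3.4), this proves (3.3).

*Step 3: arbitrary convex sets.* It suffices to bound $|D(K)|$ for polytopes $K\subseteq Q(\delta)$. Indeed, if a convex subset of $[0,1)^d$ has positive discrepancy, we may replace it by a slight thickening of the convex hull of its lattice points. If it has negative discrepancy, we may approximate it from inside.

Suppose first that $S(K)\le\delta$. Comparison with $Q(\delta)$ gives $S(K_\ell)-S(K)\le8d^2\ell$. By (3.1) and (2.3),
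$$|D(K)|\le2\ell S(K_\ell)\le C\delta^7.$$

Suppose now that $S(K)>\delta$. Choose $i$ with $\int|n_i|\,dS_K\ge S(K)/d$, and choose $v\in\Lambda$ with $\|v-\delta^2e_i\|\le\ell$. For integers $j\ge0$, put $K^{(j)}=K+[0,jv]$. By (2.2),
$$\operatorname{vol}K^{(1)}\ge\frac12\int|v\cdot n|\,dS_K\ge\frac12\Big(\frac{\delta^2}d-\ell\Big)S(K)\ge\frac{\delta^3}{4d}.$$
Let $k=\lfloor1/\delta\rfloor$. Both $K^{(1)}$ and $K^{(k)}$ lie in $Q(3\delta)$ and have inradius at least $\delta^3/(16d^2)$, so (3.3) applies to them.

The set $K^{(j+1)}\setminus K^{(j)}$ is the translate of $K^{(1)}\setminus K$ by the lattice vector $jv$. Therefore $D(K^{(j)})$ is an affine function of $j$, and
$$D(K)=\frac{kD(K^{(1)})-D(K^{(k)})}{k-1}.$$
By homothety, $W_\beta(K^{(j)})\le(1+6\delta)^{d-1}W_\beta$ for $j\le k$. Since $(k+1)/(k-1)\le1+C\delta$, the proposition follows. ∎

### 3.3. The boundary of a convex set inside the cube

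By (2.2), the integral of $\sum_i|n_i|$ over the boundary of a convex subset of $Q$ is at most $2d$, with equality for $Q$ itself. The bound improves if coordinates close to $0$ or $1$ are discounted. Let
$$\omega(y)=\min\{1,\,3y,\,3(1-y)\},\qquad0\le y\le1.$$

The next lemma is a continuous counterpart of [4, Theorem 1.4], which bounds the influence of a convex subset of $\{0,\pm1\}^d$ by $O(d^{3/4}\log^{1/4}d)$. The outward walk and the use of Sparre Andersen's theorem come from that paper. Averaging over the time of the step avoids the logarithm.

**Lemma 3.3.** *For every polytope $K\subseteq Q$, with outer unit normal $n(x)$,*
$$\int_{\partial K}\sum_{i=1}^d\omega(x_i)\,|n_i(x)|\,dS(x)\le Cd^{3/4}.$$

*Proof.* Start at a uniform point $X_0\in[\frac13,\frac23]^d$. Visit the coordinates in uniformly random order, and move each by $\pm\frac13$ with an independent random sign. This gives a polygonal path $X_0,\dots,X_d$. Almost surely it meets $\partial K$ only in transversal crossings of facets. Let $\xi_t$ be the number of crossings on the segment $[X_{t-1},X_t]$.

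Fix a block of at most $w$ consecutive steps. For $t$ in the block, let $E_t$ be the event that the $t$-th segment meets $K$ and $X_t\notin K$. Condition on the path up to time $t$. On $E_t$, choose a facet inequality of $K$ that $X_t$ violates, and let $n$ be its normal.

The remaining increments of $n\cdot X$ in the block have random order and independent random signs. With probability at least $1/(2\sqrt w)$, all their partial sums are non-negative. In that case the path does not meet $K$ again within the block.

The events "$E_t$ occurs and no later segment of the block meets $K$" are pairwise disjoint. Therefore $\sum_t\mathbb P(E_t)\le2\sqrt w$. A segment exits $K$ at most once, and entrances and exits alternate. Consequently
$$\sum_{t\text{ in the block}}\mathbb E\xi_t\le1+4\sqrt w.\tag{3.5}$$

Let $\tau$ be independent of the path, with $\tau-1$ binomial with parameters $d-1$ and $2/3$. The probabilities $q_t=\mathbb P(\tau=t)$ are unimodal and at most $C/\sqrt d$. Divide the integers into blocks of length $w=\lceil\sqrt d\rceil$. On each block, the maximum of $q_t$ is at most its average plus its variation. The block maxima thus sum to at most $1/w+2\max_tq_t\le C/\sqrt d$. By (3.5),
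$$\mathbb E\xi_\tau\le Cd^{-1/4}.$$

Now condition on coordinate $i$ being moved at time $\tau$, an event of probability $1/d$. Each other coordinate has already been moved with probability $2/3$, independently of the rest. These coordinates are therefore independent and uniform on $[0,1]$. The interval swept by coordinate $i$ contains a given $y$ with probability
$$\tfrac12\big(1-3|y-\tfrac13|\big)_++\tfrac12\big(1-3|y-\tfrac23|\big)_+=\tfrac12\omega(y).$$
Projection along $e_i$ multiplies the area of a facet by $|n_i|$. Hence the integral in the lemma equals $2d\,\mathbb E\xi_\tau$, and the result follows. ∎

### 3.4. Korobov lattices

We select multipliers by the usual root-counting argument, as in [11, Section 3.2]. The set of forbidden dual vectors is chosen to match Lemma 3.3.

**Theorem 3.4.** *There are absolute constants $C_0,C_1$ such that the following holds for every $d\ge2$ and every prime $N\ge(C_0d^{63})^d$. All but at most $2^{-d}(N-1)$ multipliers $a\in\{1,\dots,N-1\}$ satisfy*
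$$J(\Lambda_a)\le C_1d^{-1/4}N^{-1/d}\qquad\text{and}\qquad\lambda_1(\Lambda_a^\perp)\ge10^{-4}\sqrt d\,N^{1/d}.$$

*Proof.* Put $\kappa=10^{-4}$. We may assume that $\kappa m\ge1$. Let $\mathcal K$ be the set of vectors $k$ of $d$ non-negative integers with $\sum_ik_i\le4d$, and define
$$\nu(h)=\min_{k\in\mathcal K}\sum_{i=1}^d2^{-k_i}|h_i| .$$

We first count the integer vectors with $\nu(h)\le\kappa dm$. For fixed $k\in\mathcal K$, the unit cubes centred at the relevant vectors lie in
$$\Big\{y:\sum_i2^{-k_i}|y_i|\le\tfrac32\kappa dm\Big\}.$$
This set has volume at most $16^d(3\kappa dm)^d/d!$. Since $|\mathcal K|=\binom{5d}d\le(5e)^d$, the total count is at most
$$(240e^2\kappa)^dN\le5^{-d}N.$$

Each of these vectors has $\|h\|_\infty\le16^d\kappa dm<N$. If non-zero, it therefore lies in $\Lambda_a^\perp$ for at most $d-1$ values of $a$. Apart from at most $(d-1)5^{-d}N\le2^{-d}(N-1)$ multipliers, we thus have
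$$\nu(h)>\kappa dm\qquad\text{for all }h\in\Lambda_a^\perp\setminus\{0\}.\tag{3.6}$$
Fix such a multiplier. As $\nu(h)\le\|h\|_1\le\sqrt d\|h\|$, the bound on $\lambda_1(\Lambda_a^\perp)$ follows.

Take $\beta=\kappa m/2$. By (3.6), $\|h\|_\infty>\beta$ for all non-zero dual vectors. If such a vector satisfies $\|tn-h\|_\infty\le\beta$ with $t\ge0$, then $t\sum_i2^{-k_i}|n_i|\ge\kappa dm-d\beta$ for each $k\in\mathcal K$. Therefore
$$\frac1{2T_\beta(n)}\le\frac1{\kappa dm}\sum_i2^{-k_i}|n_i|\qquad\text{for every }k\in\mathcal K.\tag{3.7}$$

We are free to choose $k$ according to the boundary point. For $y\in[0,1]$, let $k(y)$ be the least integer $k\ge0$ with $2^{-k}\le\max\{\omega(y),d^{-1/4}\}$. Then $k(y)\le d$. The set where $k(y)>j$ has measure at most $\frac23\,2^{-j}$ for $j\ge0$, so
$$\int_0^12^{k(y)/2}\,dy\le\frac13+\frac23(1+\sqrt2)<2.$$

Call $x\in Q$ *regular* if $(k(x_1),\dots,k(x_d))\in\mathcal K$. An irregular point has $\sum_{j\ne i}k(x_j)>3d$ for every $i$. By Markov's inequality, the projection of the irregular set along $e_i$ has measure at most $2^d2^{-3d/2}=2^{-d/2}$. For a polytope $K\subseteq Q$, the integral of $|n_i|$ over the irregular part of $\partial K$ is thus at most $2\cdot2^{-d/2}$.

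Use (3.7) with $k_i=k(x_i)$ at regular points, and with $k=0$ at the others. By Lemma 3.3 and (2.2),
$$W_\beta(K)\le\frac1{\kappa dm}\Big(Cd^{3/4}+2d\cdot d^{-1/4}+2d\,2^{-d/2}\Big)\le\frac{Cd^{-1/4}}m .$$

Finally, $m\ge C_0d^{63}$ ensures the hypothesis on $\delta$ in Proposition 3.2 when $C_0$ is large. It also gives
$$d^4\delta^7\le Cd^{59/13}m^{-14/13}\le Cd^{-4/13}/m\le Cd^{-1/4}/m .$$
The proposition now proves the theorem. ∎

**Remark 3.5.** By [11, Section 2.3], the bound on $\lambda_1(\Lambda_a^\perp)$ implies that the mesh ratio of these designs is bounded in terms of $d$ alone, so they are quasi-uniform. Combining Theorems 3.1 and 3.4 with Minkowski's bound $\lambda_1(\Lambda_a^\perp)\le\sqrt d\,m$ shows that $J/\sigma$ has order $d^{1/4}$ for them.

## 4. Asymptotic constants

In this section $d$ is fixed. Convergence of lattices means convergence of suitable bases.

### 4.1. A limit formula

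For a lattice $L$ of determinant one, define
$$\mathcal J(L)=\sup_{K\subseteq Q}\ \frac12\sum_{\substack{g\in L^\perp\\ g\text{ primitive}}}\frac{\operatorname{vol}_{d-1}F(K,g)}{\|g\|},\tag{4.1}$$
where $K$ ranges over non-empty compact convex sets. Both $g$ and $-g$ occur in the sum. For a polytope with vertices in $L$, the half-sum is the classical second coefficient of its Ehrhart polynomial. The next theorem shows that this expression governs the worst case over all convex sets.

By (2.2), we have $\sum_g\operatorname{vol}_{d-1}F(K,g)\,\|g\|_1/\|g\|\le2d$. Consequently
$$\mathcal J(L)\le\frac d{\min_{g\in L^\perp\setminus\{0\}}\|g\|_1}\le\frac d{\lambda_1(L^\perp)}.\tag{4.2}$$
Taking $K=Q$ shows that equality holds for $L=\mathbb Z^d$.

**Theorem 4.1.** *Let $\Lambda_i$ be integration lattices with $N_i\to\infty$ points, and suppose that $N_i^{1/d}\Lambda_i\to L$. Then*
$$N_i^{1/d}J(\Lambda_i)\to\mathcal J(L).$$

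*Proof.* Write $m_i=N_i^{1/d}$, so that $m_i^{-1}\Lambda_i^\perp\to L^\perp$.

*Upper bound.* Take $\beta_i=m_i^{27/28}$. Proposition 3.2 applies for large $i$, with $\delta_i\to0$ and $\delta_i^7=O(m_i^{-27/26})=o(1/m_i)$. Hence there are polytopes $K_i\subseteq Q$ with
$$m_iJ(\Lambda_i)\le\frac{1+o(1)}2\int w_i\,dS_{K_i}+o(1),\qquad w_i(n)=\frac{m_i}{T_{\beta_i}(n)}.$$
Pass to a subsequence along which $m_iJ(\Lambda_i)$ tends to its upper limit. By Blaschke's selection theorem, we may also assume that $K_i\to K$.

Fix $H>0$. If $w_i(n)>1/H$, then $n/w_i(n)$ is within $o(1)$ of a non-zero vector of $L^\perp$ of length at most $H+1$, uniformly in $n$. Let $U_{g,\epsilon}$ be the closed spherical cap of radius $\epsilon$ about $g/\|g\|$. For each $\epsilon>0$ and all large $i$, we obtain
$$w_i\le\frac1H+\sum_{\substack{g\in L^\perp\text{ primitive}\\ \|g\|\le H+1}}\Big(\frac1{\|g\|}+\epsilon\Big)1_{U_{g,\epsilon}}.$$
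We have $S(K_i)\le2d$, and weak convergence gives $\limsup S_{K_i}(U_{g,\epsilon})\le S_K(U_{g,\epsilon})$. Letting $\epsilon\to0$ and then $H\to\infty$, we conclude that $\limsup m_iJ(\Lambda_i)\le\mathcal J(L)$.

*Lower bound.* Fix $K\subseteq Q$ and finitely many distinct primitive vectors $g_j\in L^\perp$ whose faces have positive $(d-1)$-volume. Shrink $K$ slightly and add a small ball. This changes the face volumes arbitrarily little, so we may assume that $K$ is a convex body in the interior of $Q$.

Put $u_j=\max_Kg_j\cdot x$, and choose compact sets $G_j\subset\operatorname{relint}F(K,g_j)$. On $G_j$ we have $g_l\cdot x<u_l$ for every $l\ne j$.

For each $i$, choose $h_j\in\Lambda_i^\perp$ with $h_j/m_i\to g_j$, and put $b_j=\lfloor m_iu_j\rfloor$. The convex sets
$$K^-=\{x\in[0,1)^d:h_j\cdot x\le b_j\ \forall j\},\qquad K^+=\{x\in[0,1)^d:h_j\cdot x<b_j+1\ \forall j\}$$
contain the same points of $\Lambda_i$.

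On the line through $p\in G_j$ with direction $g_j$, the condition $b_j<h_j\cdot x<b_j+1$ defines a segment of length $(1+o(1))/(m_i\|g_j\|)$. This segment lies within $o(1)$ of $p$, uniformly in $p$. For large $i$ it therefore lies in the cube and satisfies $h_l\cdot x<b_l$ for all $l\ne j$. These segments fill pairwise disjoint subsets of $K^+\setminus K^-$, one for each $j$. By (2.1),
$$\liminf m_iJ(\Lambda_i)\ge\frac12\sum_j\frac{\operatorname{vol}_{d-1}G_j}{\|g_j\|}.$$
Taking the supremum over all choices completes the proof. ∎

**Corollary 4.2.** *The minimum $\mathcal J_d=\min_L\mathcal J(L)$ over lattices of determinant one is attained, and*
$$\lim_{N\to\infty}N^{1/d}\min_{\det\Lambda=1/N}J(\Lambda)=\mathcal J_d,\qquad\frac1{21}d^{-1/4}\le\mathcal J_d\le C_1d^{-1/4}.$$
*Here $\Lambda$ ranges over integration lattices. The limit is unchanged if only rank-1 lattices are allowed.*

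*Proof.* By the density of Hecke points and Theorem 4.1, the upper limit is at most $\inf_L\mathcal J(L)$, even within the rank-1 class.

For a non-zero $h\in\Lambda^\perp$, the function $h\cdot x$ takes at most $\|h\|_1+1$ values on $P$. One of the corresponding hyperplanes shows that $J(\Lambda)\ge1/(\|h\|_1+1)$. Thus, along any sequence with $mJ(\Lambda)$ bounded, $\lambda_1(m^{-1}\Lambda^\perp)$ is bounded away from zero. By Mahler's compactness criterion and Theorem 4.1, the lower limit equals $\mathcal J(L)$ for some $L$. This proves that the limit exists and that the minimum is attained. The bounds on $\mathcal J_d$ follow from Theorems 3.1 and 3.4. ∎

**Corollary 4.3.** *Suppose that $N_i\to\infty$ and that $\lambda_1(\Lambda_i)\ge cN_i^{-1/d}$ for some $c>0$, as is the case for the explicit construction in [11, Section 3.1]. Then*
$$J(\Lambda_i)\le(d+o(1))\,\sigma(\Lambda_i).$$
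*The factor $d$ is attained by the cubic grids.*

*Proof.* By Mahler's criterion, every subsequence of the rescaled lattices has a convergent subsequence. Apply Theorem 4.1 and (4.2). ∎

### 4.2. Two-dimensional designs

In the plane, the supremum in (4.1) can be evaluated.

**Theorem 4.4.** *Let $L\subset\mathbb R^2$ have determinant one, and put*
$$t(L)=\inf\big\{\|y\|_\infty:y\in\operatorname{conv}\{(|g_1|,|g_2|):g\in L^\perp\setminus\{0\}\}\big\}.$$
*Then $\mathcal J(L)=1/t(L)$. Moreover, $\mathcal J_2=\sqrt2$.*

*Proof.* Given $K\subseteq Q$, put $c_g=\operatorname{vol}_1F(K,g)/(2\|g\|)$ for primitive $g$. By (2.2),
$$\sum_gc_g|g_1|\le1,\qquad\sum_gc_g|g_2|\le1.\tag{4.3}$$
Hence $t(L)\sum_gc_g\le1$.

Conversely, take finitely many weights $c_g\ge0$ on non-zero dual vectors satisfying (4.3). The Minkowski sum of the segments $c_g[0,(-g_2,g_1)]$ fits into a translate of $Q$. Each segment contributes length $c_g\|g\|$ to both faces with normals $\pm g$. Therefore $\mathcal J(L)\ge\sum_gc_g$, and the formula follows.

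Write $t=t(L)$, and separate the convex hull from the open square $\|y\|_\infty<t$. This gives $\alpha_1,\alpha_2\ge0$ with $\alpha_1+\alpha_2=1$ such that $\alpha_1|g_1|+\alpha_2|g_2|\ge t$ for all non-zero $g\in L^\perp$. The open region $\alpha_1|y_1|+\alpha_2|y_2|<t$ has area at least $8t^2$. Minkowski's theorem gives $8t^2\le4$, that is, $\mathcal J(L)\ge\sqrt2$.

For $\mathbb Z^2$ rotated by $45^\circ$, every non-zero dual vector has $\|g\|_1\ge\sqrt2$. Equality then follows from (4.2). ∎

Aistleitner, Brauchart, and Dick [1] showed that the Fibonacci lattices have isotropic discrepancy $O(N^{-1/2})$; see also [14]. We can now give the constants. Let $\varphi=(1+\sqrt5)/2$.

**Corollary 4.5.** *For the Fibonacci lattice with $N=F_k$ points and generating vector $(1,F_{k-1})$,*
$$\sqrt N\,J\to\begin{cases}2\sqrt{1+\varphi^2}/\varphi^2=1.453\ldots&\text{as }k\to\infty\text{ through odd values},\\[2pt]5^{1/4}=1.495\ldots&\text{as }k\to\infty\text{ through even values}.\end{cases}$$

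*Proof.* The vectors $(F_{k-j},(-1)^jF_j)$ lie in the dual lattice, and any two consecutive ones form a basis. Take $j=\lfloor k/2\rfloor$ and $j+1$. Up to reflection in a coordinate axis, which does not change $\mathcal J$, the rescaled bases converge to
$$\frac{(\varphi,1),\ (1,-\varphi)}{\sqrt{1+\varphi^2}}\quad(k\text{ odd}),\qquad\frac{(1,1),\ (\varphi^{-1},-\varphi)}{5^{1/4}}\quad(k\text{ even}).$$
In both cases, the set of pairs $(|g_1|,|g_2|)$ is invariant under exchanging the coordinates. Hence $t(L)=\frac12\min_{g\ne0}\|g\|_1$.

The first basis vector attains this minimum. In the odd case, all non-zero vectors other than the basis vectors and their negatives have Euclidean length at least $\sqrt2$. In the even case, all vectors not parallel to $(1,1)$ have $|g_1-g_2|\ge5^{1/4}$. Theorems 4.1 and 4.4 now apply. ∎

## 5. Concluding remarks

The best constant in the isotropic discrepancy of lattice designs has order $d^{-1/4}$. For prime $N\ge(C_0d^{63})^d$, a random Korobov multiplier attains this order with probability at least $1-2^{-d}$. We have not optimized the exponent $63$. Some restriction on $N$ is necessary, because any $N\le d$ points lie in a hyperplane and have discrepancy one.

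The mesh ratio of the infinite lattice, the spectral test, and the score $\lambda_1(\Lambda)\lambda_1(\Lambda^\perp)$ used in [11] are invariant under rotation. The constant $\mathcal J(L)$ is not: it equals $2$ for $\mathbb Z^2$ and $\sqrt2$ after a rotation by $45^\circ$. These criteria therefore do not determine the leading constant. We have not shown that either construction of [11] attains the order $d^{-1/4}$. Finding an explicit family that does, and determining $\mathcal J_d$ for $d\ge3$, remain open.
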